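\documentclass[twoside]{amsart}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PR}{\mathrm{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The critical ensemble size for a single update]{Between the Kalman and the particle filter: the critical ensemble size for a single update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrids of the ensemble Kalman and the particle filter aim to capture non-Gaussian features with fewer members than a particle filter needs. We determine how far any method can go in this direction. We consider one update, an iid forecast ensemble, and $r\to\infty$ linear Gaussian observations whose signal-to-noise ratios $\lambda_i$ are bounded above and below. The observed part of the forecast is compared with a known Gaussian: its log density ratio is at most $D+o(r)$ with high probability, where $D=O(r)$, and its quadratic forms concentrate at their Gaussian values. The critical ensemble size is then $\prod_i(1+(1-\gamma_i)\lambda_i)^{1/2}$, with $\gamma_i$ given by water-filling. For equal $\lambda_i$, $\gamma_i=e^{-2D/r}$. If the ensemble is exponentially smaller, no method asymptotically improves on the worst-case excess squared error of the Kalman update. If it is exponentially larger, there is an update, not computationally efficient, that recovers the posterior mean of the observed part and the posterior laws of prescribed discrete summaries of the state. In the isotropic case with $D$ proportional to $r$, the ensemble Kalman particle filter with exact covariance cannot reach this threshold for any choice of its tuning parameter.
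\end{abstract}

\maketitle

\section{Introduction}
In ensemble data assimilation, the forecast distribution is accessible through a sample, and each member costs one run of the model. The update step has to turn this sample and a new observation into an approximation of the posterior. The particle filter \citep{gordon93} does so consistently, but needs a sample size that is exponential in the number of informative observations \citep{snyder08}. The ensemble Kalman filter \citep{evensen94} works with far smaller samples. It is accurate for nearly Gaussian forecasts \citep{carrillo24}, but in general its bias does not vanish as the sample grows.

Two strategies have been used to improve on this alternative. Localization exploits known spatial structure \citep{rebeschini15,robert17}. Hybrid methods divide the likelihood between the two filters: the ensemble Kalman particle filter of \citet{frei13} assigns a power $\gamma$ to a Kalman step and the power $1-\gamma$ to a particle step; see also \citet{chust16}. Behind such methods lies the hope that the necessary ensemble size should reflect how non-Gaussian the forecast is, and not only how informative the observations are. The existing theory does not decide this. Sharp sample sizes are known for importance sampling \citep{chatterjee18,agapiou17} and have been studied for the closely related empirical denoiser \citep{hunt26}. Kalman proposals do not prevent weight collapse \citep{morzfeld17}. These results concern particular algorithms. Bounds that apply to all algorithms include minimax rates for score estimation \citep{wibisono24} and exponential lower bounds for the estimation of smoothed entropies \citep{goldfeld20}. We know of no earlier work that identifies the exponent of the ensemble size needed by the best possible update.

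In this article, we find this exponent as a function of a budget $D$ for non-Gaussianity. The setting is a single update with many linear Gaussian observations, an iid ensemble, and a forecast whose quadratic forms concentrate as under a known reference Gaussian. Suppose that all $r$ observations have the same signal-to-noise ratio $\lambda$. A particle filter then needs about $(1+\lambda)^{r/2}$ members. We prove that, in the worst case and up to subexponential factors, the best update needs
\[
N^*=\bigl(1+(1-\gamma)\lambda\bigr)^{r/2},\qquad \gamma=e^{-2D/r}.
\]
This is the cost of a particle filter that assimilates only the power $1-\gamma$ of the likelihood. Thus the share $\gamma$ can indeed be had for free, and without bias. Its value is dictated by the forecast distribution.

The transition is abrupt. Below the critical size the Kalman update is asymptotically minimax for the excess squared error, and above it this error can be made to vanish. We also show that tuning the hybrid of \citet{frei13} does not achieve the saving. The update that does achieve it is a theoretical construction. Under a pointwise density bound, we give explicit weights that lose only a logarithmic factor in the exponent.

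Section~\ref{sec:setting} describes the model and the class of forecast distributions. Section~\ref{sec:main} contains the threshold theorems and the geometric result behind them. Section~\ref{sec:gamma} treats concrete updates, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:outlook} discusses what remains open. The proofs are in the appendix.

\section{Setting, notation and background}
\label{sec:setting}
The state $x\in\R^q$ has an unknown forecast distribution $\pi^p$, and we observe $y=Hx+\epsilon\in\R^r$ with independent noise $\epsilon\sim\N(0,R)$. The ensemble $x_1,\dots,x_N$ is iid from $\pi^p$ and independent of $(x,y)$. The posterior is denoted by $\pi^u$. A reference Gaussian $\N(\mu^p,P^p)$ is given; it plays the role of the Gaussian that an ensemble Kalman filter would fit. An \emph{update} is any measurable, possibly randomized, function of $y$ and the ensemble. It may depend on $H$, $R$, $\mu^p$, $P^p$ and the parameters of the class defined below.

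Write $R^{-1/2}HP^pH'R^{-1/2}=O\Lambda O'$, with $O$ orthogonal and $\Lambda=\diag(\lambda_i)$ positive definite, and put
\[
u=O'R^{-1/2}H(x-\mu^p),\qquad v=O'R^{-1/2}(y-H\mu^p)=u+z,\qquad \xi=\Lambda^{-1/2}u.
\]
Then $z\sim\N(0,I)$. We denote the density of $\N(0,\Sigma)$ by $\varphi_\Sigma$ and abbreviate $\varphi_{sI}$ to $\varphi_s$. Let $k_i=\lambda_i/(1+\lambda_i)$. The \emph{Kalman update} estimates $u_i$ by $k_iv_i$. Under the reference Gaussian it is exact, and the posterior variance of $u_i$ is $k_i$.

For $D\ge0$ and $\eta>0$, let $\mathcal P$ be the class of all $\pi^p$ under which $u$ has a density $f$ and
\begin{align}
\PR\bigl(\log(f(u)/\varphi_\Lambda(u))>D+\eta r\bigr)&\le\eta, \label{A1}\\
\E\,|\xi'A\xi-\tr A|&\le\eta r\quad\text{for all symmetric $A$ with }\|A\|\le1. \label{A2}
\end{align}
Condition \eqref{A1} is a high-probability version of the statement that the relative entropy with respect to the reference Gaussian is at most $D$. Condition \eqref{A2} says that the reference Gaussian has the right spread. No independence, locality or smoothness is assumed, and the law of $x$ given $u$ is arbitrary.

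With $m(v)=\E[u\mid v]$, we measure the error of an estimate $\hat u$ by its \emph{regret}
\[
\Reg(\hat u,\pi^p)=\frac1r\,\E|\hat u-m(v)|^2=\frac1r\bigl(\E|\hat u-u|^2-\E|m(v)-u|^2\bigr).
\]
All limits are taken as $r\to\infty$. Every quantity, including $q$, may depend on $r$, subject to the standing assumption that for a fixed $B\ge1$
\begin{equation}\label{standing}
B^{-1}\le\lambda_i\le B,\qquad 0\le D\le Br,\qquad r^{-1/4}\le\eta\to0 .
\end{equation}

\section{The shortest bridge between Kalman and particle updates}
\label{sec:main}
\subsection{The critical ensemble size}
Define the water level $w\in(0,\max_ik_i]$ and the numbers $w_i$, $\gamma_i$ by
\[
w_i=\min(k_i,w),\qquad \gamma_i=w_i/k_i,\qquad \frac12\sum_{i=1}^r\log\frac1{\gamma_i}=D.
\]
By \eqref{standing}, $w\ge e^{-2B}/(1+B)$. Put
\begin{equation}\label{defT}
T=\frac12\sum_i\log\bigl(1+(1-\gamma_i)\lambda_i\bigr)=\frac12\sum_i\log\frac{1-w_i}{1-k_i},
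\qquad \Delta=\frac1r\sum_i(k_i-w_i).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{standing} and fix $\theta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\log N\le T-\theta r$, then $\inf_{\hat u}\sup_{\pi^p\in\mathcal P}\Reg(\hat u,\pi^p)=\Delta+o(1)$, and the Kalman update attains this value up to $o(1)$.
\item[(b)] If $\log N\ge T+\theta r$, then $\inf_{\hat u}\sup_{\pi^p\in\mathcal P}\Reg(\hat u,\pi^p)\to0$.
\end{itemize}
\end{theorem}

Since $T\le(1+B)r\Delta/2$, the regret in (a) stays bounded away from zero. The exponent $T$ should be compared with
\[
T_\infty=\frac12\sum_i\log(1+\lambda_i),
\]
the exponent of importance sampling for the reference Gaussian. The difference $T_\infty-T=-\frac12\sum_i\log(1-w_i)$ is always of order $r$. Moreover $cD\le T\le D\max_i\lambda_i$, with $c>0$ depending only on $B$. Hence a subexponential ensemble can make the worst-case regret vanish if and only if $D=o(r)$.

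The numbers $\gamma_i$ describe the least favourable way of spending the budget:
\begin{equation}\label{variational}
T=\max\Bigl\{\tfrac12\textstyle\sum_i\log(1+(1-\tilde\gamma_i)\lambda_i):\ 0<\tilde\gamma_i\le1,\ \tfrac12\sum_i\log(1/\tilde\gamma_i)\le D\Bigr\}.
\end{equation}
Indeed, by concavity of $s\mapsto\log(1-e^s)$,
\[
\log\frac{1-\tilde\gamma_ik_i}{1-w_i}\le\frac{w_i}{1-w_i}\log\frac{\gamma_i}{\tilde\gamma_i}\le\frac{w}{1-w}\log\frac{\gamma_i}{\tilde\gamma_i},
\]
because $w_i<w$ implies $\gamma_i=1$. The right-hand sides have a nonpositive sum. The same trade-off occurs in information theory as a Gaussian secret key rate \citep{watanabe11}.

\subsection{Recovery of the posterior distribution}
Above the threshold, much more than the mean can be recovered. A \emph{summary} is a measurable map $F:\R^q\to\{1,\dots,J\}$ with $\log J\le\eta r$. For instance, $F$ may record a growing number of state variables, observed or not, on a fine grid.

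\begin{theorem}\label{thm:law}
Assume \eqref{standing}, fix $\theta\in(0,1)$, and let $\log N\ge T+\theta r$. For any family $\mathcal F$ of at most $\exp(e^{\theta r/2})$ summaries, there is an update that returns a probability measure $\hat\pi^u$ and satisfies
\[
\sup_{\pi^p\in\mathcal P}\ \max_{F\in\mathcal F}\ \E\,\bigl\|\hat\pi^u\circ F^{-1}-\pi^u\circ F^{-1}\bigr\|_{\rm TV}\to0 .
\]
\end{theorem}

Theorem~\ref{thm:main}(b) is deduced from this statement. By part (a), the exponent $T$ therefore cannot be lowered here either.

\subsection{The geometry behind the threshold}
The lower bound uses a random mixture of about $e^T$ Gaussians. The observation identifies the component of the true state, but a smaller ensemble has never visited this component. This is a random coding argument; \citet{goldfeld20} use codebooks for a related purpose.

The main difficulty is to show that no forecast in $\mathcal P$ is harder than such a mixture. We show that the typical observations form sets whose neighbourhoods grow no faster than those of a certain ellipsoid, and whose volume is at most about $e^T$ times that of the ellipsoid. These sets need not be unions of ellipsoids. The next result says that their statistical complexity is nevertheless bounded by the volume ratio. Coordinates are chosen such that the ellipsoid is the ball of radius $\sqrt r$, whose log volume is $h_0+o(r)$, where $h_0=\frac r2\log(2\pi e)$. We write $d_A$ for the distance to a set $A$.

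\begin{proposition}\label{prop:cover}
For $C\ge1$ and $\theta\in(0,1)$ there are $\varepsilon>0$ and $r_0$ such that the following holds for all $r\ge r_0$ and $T\ge0$. Let $\mathcal G$ be the set of probability densities $p$ on $\R^r$ for which there exist a compact $A\subset\{|y|\le C\sqrt r\}$ and a number $h\le h_0+T$ with
\begin{equation}\label{growth}
p\le e^{-h+\varepsilon r}1_A,\qquad \int\exp\bigl(-\sqrt r\,d_A(y)-Cd_A(y)^2\bigr)\,dy\le e^h .
\end{equation}
Then $\{p*\varphi_\theta:p\in\mathcal G\}$ can be covered by at most $\exp(e^{T+\theta r})$ balls of radius $\theta$ in $L^1$.
\end{proposition}

The proof runs a Langevin diffusion near $A$. In bounded time it spreads over the volume of the ball, so about $e^T$ starting points suffice to cover $A$. From each starting point, its position is close to a polynomial of bounded degree in the driving noise, and is thus cheap to describe. A spectral argument turns this coarse description into one in $L^1$. Mixture approximations in a similar spirit were obtained by \citet{eldan20} for measures with a small logarithmic Sobolev deficit.

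\section{Choice of the update}
\label{sec:gamma}
\subsection{The limits of tuning $\gamma$}
Formula \eqref{defT} might suggest running the ensemble Kalman particle filter with $\gamma=e^{-2D/r}$. Let $H=R=I$, $\mu^p=0$ and $P^p=\lambda I$, and give that filter the covariance $P^p$. Both of its gain matrices are then scalars in $[0,1)$. Hence the mean of its update has the form
\begin{equation}\label{hybrid}
\hat u=(1-b)\sum_j\alpha_jx_j+by,\qquad 0\le b\le1,\quad \alpha_j\ge0,\quad\sum_j\alpha_j=1 .
\end{equation}

\begin{theorem}\label{thm:enkpf}
In this situation, fix $\lambda,\delta,\theta>0$ and let $D=\delta r$. There are $c>0$ and, for all large $r$, a forecast $\pi^p\in\mathcal P$ with $f\le2e^D\varphi_\Lambda$ for which the following holds. If $\log N\le T_\infty-\theta r$, every update of the form \eqref{hybrid} has regret at least $c$, however $b$ and $(\alpha_j)$ are chosen from the data.
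\end{theorem}

Thus, however small $\delta$ is, removing the bias of this hybrid costs as much as running a particle filter. This does not contradict the gains over the ensemble Kalman filter that \citet{frei13} observed in their examples.

\subsection{Explicit weights}
A large part of the saving is obtained by truncating the likelihood instead of tempering it. Let $\mathrm{He}_a$, $a\in\mathbb N_0^r$, be the orthonormal Hermite polynomials, and let $\tilde v=(I+\Lambda)^{-1/2}v$. Mehler's formula reads
\begin{equation}\label{mehler}
\frac{\varphi_I(v-u)}{\varphi_{I+\Lambda}(v)}=\sum_a\Bigl(\prod_ik_i^{a_i/2}\Bigr)\mathrm{He}_a(\xi)\,\mathrm{He}_a(\tilde v).
\end{equation}
Give $x_j$ the signed weight $\omega_j$ obtained by keeping the terms with $\sum_ia_i\le n$. Each weight costs $O(rn^2)$ operations. For $n=1$ the weights produce a linear correction of Kalman type, and for $n=\infty$ they are those of the particle filter. For $0\le\psi\le1$, let $\hat\psi\in[0,1]$ minimize $|\sum_j\omega_j(\psi(x_j)-\hat\psi)|$.

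\begin{theorem}\label{thm:explicit}
If $f\le e^D\varphi_\Lambda$ everywhere, then for all $r$, $n$ and $N$
\[
\E\bigl|\hat\psi-\E[\psi(x)\mid y]\bigr|\le4e^{D/2}\Bigl(\max_ik_i^{\,n+1}+\frac1N\binom{r+n}{n}\Bigr)^{1/2}.
\]
\end{theorem}

For bounded $D$ and $\lambda_i$, any fixed accuracy is reached with $N$ polynomial in $r$. For $D=\delta r$ with small $\delta$, it suffices to take $\log N=O(\delta\log(1/\delta))\,r$, whereas $T$ is of order $\delta r$. The argument is the low-degree method of learning theory \citep{klivans08}; orthogonal expansions of likelihoods also appear in \citet{nagel16}.

\section{Examples}
\label{sec:examples}
Suppose that $\xi$ is an unknown rotation of a vector with iid standardized components. Assume that a component has a finite fourth moment, and that its log density ratio to $\N(0,1)$ has mean $\delta$ and finite variance. By Chebyshev's inequality, such a forecast belongs to $\mathcal P$ with $D=\delta r$ for large $r$. The number $e^{-2\delta}$ is the ratio of entropy power to variance. Uniform components give $\delta\approx0.176$.

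The table evaluates \eqref{defT} for $\lambda_i=4$, the signal-to-noise ratio in the Gaussian example of \citet{frei13}. Here $T_\infty/r=0.805$.
\begin{center}
\begin{tabular}{cccc}
\hline
$D/r$ & $\gamma$ & $T/r$ & $\Delta$\\
\hline
0.01 & 0.980 & 0.038 & 0.016\\
0.05 & 0.905 & 0.161 & 0.076\\
1.00 & 0.135 & 0.747 & 0.692\\
\hline
\end{tabular}
\end{center}
These are worst-case values over the class. A particular forecast may be much easier. For unequal $\lambda_i$, the least favourable forecast is Gaussian in the weakly observed directions, where $k_i\le w$, and spends its whole budget on the others.

\section{Outlook}
\label{sec:outlook}
\citet{frei13} proposed alternating many small Kalman and particle steps. They conjectured that $O(q)$ steps preserve diversity in the limit where the total Kalman share vanishes. When this share is zero, the output is a resample of the forecast ensemble, and Theorem~\ref{thm:enkpf} applies with $b=0$. Whatever its diversity, such a scheme is not accurate over $\mathcal P$ below the size of the particle filter. With a positive Kalman share, Theorem~\ref{thm:main}(a) still applies, for any number of steps.

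We do not know whether a practical algorithm attains the exponent $T$. Nor do we treat nonlinear observations or repeated cycles, in which the members become dependent. Finally, when $D$ is proportional to $r$, Theorem~\ref{thm:main}(a) shows that a subexponential ensemble can improve on the Kalman update in the worst case only under further assumptions on the forecast, such as locality.

\appendix
\section*{Appendix}

\subsection*{Typical observations}
Let $p$ be the density of $v$ and $s=\nabla\log p$. Differentiation under the integral gives $s(v)=-\E[z\mid v]$ and $\nabla^2\log p(v)=\mathrm{Cov}(u\mid v)-I\ge-I$.

\begin{lemma}\label{lem:typical}
Uniformly over $\mathcal P$, we have $\E|u-m(v)|^2\ge\sum_iw_i-O(\eta r)$. With probability $1-O(\sqrt\eta)$,
\[
|v|^2\le2(1+B)r,\qquad \sum_i\frac{s_i(v)^2}{1-w_i}\le(1+\sqrt\eta)r,\qquad -\log p(v)\le h_0+T_\infty+2\sqrt\eta\,r .
\]
\end{lemma}

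\begin{proof}
For bounded coefficients $a_i,b_i$, condition \eqref{A2} and the independence of $\xi$ and $z$ give
\begin{equation}\label{quad}
\E\Bigl|\sum_i(a_i\xi_i+b_iz_i)^2-\sum_i(a_i^2+b_i^2)\Bigr|=O(\eta r).
\end{equation}
Let $Q=\sum_i(u_i-m_i(v))^2/w_i$ and $Q_0=\sum_i(u_i-k_iv_i)^2/k_i$. By \eqref{quad}, $\E|Q_0-r|=O(\eta r)$. Under the reference Gaussian, integration over $u$ given $v$ shows that $e^{(Q_0-Q)/2}$ has mean $\prod_i(w_i/k_i)^{1/2}=e^{-D}$, whatever the function $m$ is. Under $\pi^p$, its integral over $\{f\le e^{D+\eta r}\varphi_\Lambda\}$ is therefore at most $e^{\eta r}$. Hence $\PR(Q<Q_0-4\eta r)\le\eta+e^{-\eta r}$, and so $\E(r-Q)_+=O(\eta r)$.

Put $e_i=\Var(u_i\mid v)/w_i-1$. Since $\sum_ie_i=\E[Q\mid v]-r$, Jensen's inequality gives $\E(\sum_ie_i)_-=O(\eta r)$. Now let $0\le a_i\le a=O(1)$, with $a_i=a$ whenever $k_i>w$. For the other indices $w_i=k_i$, so that $e_i\le\E[(u_i-k_iv_i)^2\mid v]/k_i-1$. By \eqref{quad}, $\E(\sum_i(a-a_i)e_i)_+=O(\eta r)$. Together,
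\begin{equation}\label{ei}
\E\Bigl(\sum_ia_ie_i\Bigr)_-=O(\eta r).
\end{equation}
The choice $a_i=w_i$ proves the first claim. Next, $\E[z_i^2\mid v]=s_i^2+\Var(u_i\mid v)$, whence
\[
\sum_i\frac{s_i^2}{1-w_i}=r-\sum_i\frac{w_i}{1-w_i}e_i+\E\Bigl[\sum_i\frac{z_i^2-1}{1-w_i}\Bigm|v\Bigr].
\]
The last term is $O(\sqrt r)$ in $L^1$, so \eqref{ei} and Markov's inequality give the bound on $s$. Finally, $\PR(p(v)<e^{-\eta r}\varphi_{I+\Lambda}(v))\le e^{-\eta r}$. Applying \eqref{quad} to $\sum_iv_i^2/(1+\lambda_i)$ and to $|v|^2$ gives the other two bounds.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}
By \eqref{quad}, the Kalman update has squared error $\sum_ik_i+O(\eta r)$. By Lemma~\ref{lem:typical}, its regret is at most $\Delta+o(1)$.

For the lower bound, put $c_i=w_i/(1-w_i)\le\lambda_i$, $\Sigma=\diag(c_i)$ and $n=\lceil e^{T-\eta r/4}\rceil$. Note that $T\ge\theta r$, so $n$ grows exponentially. Draw $U_1,\dots,U_n$ iid from $\N(0,\Lambda-\Sigma)$. Let $\pi_U$ be the forecast under which $u$ has density $f=n^{-1}\sum_l\varphi_\Sigma(\cdot-U_l)$, and $x$ given $u$ is distributed as under the reference Gaussian. Probabilities below include the choice of $U$. Define
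\[
i_l=\log\frac{\varphi_\Sigma(u-U_l)}{\varphi_\Lambda(u)},\qquad j_l=\log\frac{\varphi_{I+\Sigma}(v-U_l)}{\varphi_{I+\Lambda}(v)} .
\]
If $l$ is the component that generated $u$, these variables have variances $O(r)$ and means
\[
\tfrac12\sum_i\log(\lambda_i/c_i)=T+D\quad\text{and}\quad\tfrac12\sum_i\log\frac{1+\lambda_i}{1+c_i}=T.
\]
For every other $l$, we have $\E e^{i_l}=\E e^{j_l}=1$.

We first show that $\PR(\pi_U\in\mathcal P)\to1$. We have $f(u)/\varphi_\Lambda(u)=n^{-1}\sum_le^{i_l}$. By the inequalities of Chebyshev and Markov, this exceeds $2e^{D+\eta r/2}$ with probability $O(r^{-1/2})$. So the set of $U$ for which \eqref{A1} fails has probability $O(r^{-1/4})$. The second moment matrix of the $r^2$ entries of $\xi\xi'-I$ under $\pi_U$ is an average of $n$ iid matrices whose entries have bounded variance. Its mean is the corresponding matrix for $\xi\sim\N(0,I)$, and its mean squared Frobenius distance from this mean is $O(r^4/n)$. With probability tending to one, $\E[(\xi'A\xi-\tr A)^2\mid U]\le3\tr A^2$ therefore holds for all symmetric $A$. This implies \eqref{A2}.

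Let $\Pi$ be the projection onto the ball $\mathbb B$ of radius $(2Br)^{1/2}$ around zero. Averaged over $U$, the vector $u$ is $\N(0,\Lambda)$, so $\PR(u\in\mathbb B)\to1$. On this event, $\Pi$ does not increase the error of any estimate. The error of a projected estimate has fourth moment $O(r^2)$, so events of probability $o(1)$ contribute $o(r)$ to its mean square.

With probability tending to one, the true component is the only $l$ with $j_l>T-\eta r/8$. Given the true component and $v$, the variance of $u_i$ is $c_i/(1+c_i)=w_i$. Knowing $U$, one can select this $l$, form the conditional mean and apply $\Pi$. The exact posterior mean under $\pi_U$ does at least as well, so its squared error, averaged over $U$, is at most $\sum_iw_i+o(r)$.

Now let $\hat u$ be any update. With probability at least $1-N/n\to1$, no ensemble member comes from the component of the true state. Conditionally on this event, $(u,v)$ is independent of the ensemble and has the reference Gaussian law. Hence $\E|\Pi\hat u-u|^2\ge\sum_ik_i-o(r)$. By the properties of $\Pi$,
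\[
\E\bigl[|\hat u-u|^21_{\pi_U\in\mathcal P}\bigr]\ge\sum_ik_i-o(r).
\]
Subtracting the error of the posterior mean yields $\E[\Reg(\hat u,\pi_U)1_{\pi_U\in\mathcal P}]\ge\Delta-o(1)$, uniformly in $\hat u$. \qed

\subsection*{Proof of Proposition~\ref{prop:cover}}
We write $W_2$ for the quadratic Wasserstein distance, $\KL$ for relative entropy, and $I(p|\nu)=\int|\nabla\log(p/\nu)|^2p$. The following standard facts are used.
\begin{itemize}
\item[(F1)] A smooth density with entropy $\mathrm h$ and Fisher information $\mathrm J$ satisfies $\mathrm J\,e^{2\mathrm h/r}\ge2\pi er$ \citep{stam59}.
\item[(F2)] Let $\nu$ be a density such that $\log\nu$ has bounded derivatives of all positive orders. The Langevin diffusion $dX=\nabla\log\nu(X)\,dt+\sqrt2\,dW$ has a self-adjoint semigroup $P_t$ on $L^2(\nu)$, with Dirichlet form $\int|\nabla g|^2\nu$. If $X_0$ has a density $p$ with finite second moment, then $W_2(p,pP_\tau)^2\le\tau\int_0^\tau I(pP_t|\nu)\,dt\le\tau\KL(p|\nu)$ \citep{otto00,ambrosio08}.
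\item[(F3)] $\KL(p*\varphi_s|\nu*\varphi_s)$ is at most $W_2(p,\nu)^2/(2s)$, by joint convexity. Its derivative in $s$ is $-\frac12I(p*\varphi_s|\nu*\varphi_s)$, by de Bruijn's identity.
\item[(F4)] $W_2(p,\nu)^2\le2\int|y|^2|p-\nu|$. For laws with fourth moments $O(r^2)$, an $L^1$ distance $o(1)$ thus implies $W_2=o(\sqrt r)$.
\end{itemize}
Fix
\[
\alpha=\frac\theta{11},\quad\tau=\frac2\alpha,\quad\rho=\frac{\alpha}{6(C+1)},\quad c=\frac{\rho^2}9,\quad\zeta=\frac{\rho^2}8,\quad M=e^{T+8\alpha r},
\]
and put $C_1=C+8$, $C_2=1+2(C+1)C_1$. A small $\beta>0$, depending only on $C$ and $\theta$, is chosen in Step~4. Given $\beta$, take $L\ge2C_2/\rho$ so large that
\[
\varepsilon_1:=(C_2^2+2)/L\le\min\{c/2,\ \beta/(9\tau)\},
\]
and set $\varepsilon=1/L$. It is essential that $\tau$ and $c$ do not depend on $L$. All estimates hold for large $r$, uniformly in $T$ and $p\in\mathcal G$.

\medskip\noindent\emph{Step 1: A smooth reference density.}
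Let $p\in\mathcal G$, with $A$ and $h$ as in \eqref{growth}, and write $d=d_A$. We construct a density $\nu$ as in (F2) with
\begin{equation}\label{nu1}
p\le e^{\varepsilon_1r}\nu,\qquad|\nabla\log\nu|\le C_2\sqrt r,\qquad-r^3I\le\nabla^2\log\nu\le LI,
\end{equation}
such that, for $0\le s\le2\zeta$, the density $\nu_s=\nu*\varphi_s$ satisfies
\begin{equation}\label{nu2}
\int\bigl(|\nabla\log\nu_s|-(1+\alpha)\sqrt r\bigr)_+^2\,\nu_s\le e^{-3cr},\qquad
\nu_s\{\nu_s<e^{-h-2\alpha r}\}\le e^{-3cr}.
\end{equation}

The function $G_0=-\sqrt r\,d-(C+1)\,d\min(d,C_1\sqrt r)$ is $C_2\sqrt r$-Lipschitz. A ball of radius $\sqrt r$ has volume at least one, so \eqref{growth} implies $h\ge-(C+1)r$. If $d(y)>C_1\sqrt r$, then $|y|\le2d(y)$ and $G_0(y)\le-C_1^2r/2-C_1\sum_i|y_i|/4$. This region contributes at most $e^{-C_1^2r/2}\le e^{h-r}$ to $\int e^{G_0}$. Using \eqref{growth} elsewhere, we get
\begin{equation}\label{mass}
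\int e^{G_0}\le2e^h,\qquad\int_{d>\rho\sqrt r}e^{G_0}\le2e^{h-\rho^2r}.
\end{equation}

We regularize by infimal convolution, as in \citet{lasry86}:
\[
G_1(y)=\min_{y'}\bigl\{G_0(y')+L|y-y'|^2/2\bigr\}.
\]
This function is $C_2\sqrt r$-Lipschitz, $G_1-L|\cdot|^2/2$ is concave, and $G_0-C_2^2r/(2L)\le G_1\le G_0$. A minimizer satisfies $|y-y'|\le2C_2\sqrt r/L\le\rho\sqrt r$, and $G_1(y+a)-G_1(y)\le G_0(y'+a)-G_0(y')$ for every $a$. Almost everywhere on $\{d\le2\rho\sqrt r\}$, this gives
\[
|\nabla G_1|\le(1+6(C+1)\rho)\sqrt r=(1+\alpha)\sqrt r.
\]
Let $G$ be the convolution of $G_1$ with the $r$-fold product of a fixed smooth mollifier, rescaled to $[-1/r,1/r]$. Then $|G-G_1|\le C_2$, $\nabla^2G\le LI$ and $\|\nabla^2G\|=O(r^{5/2})$. Put $\nu=e^G/Z$, with $Z=\int e^G$.

On $A$ we have $G\ge-C_2^2r/(2L)-C_2$. Also $\vol A\ge e^{h-\varepsilon r}$ and $Z\le2e^{h+C_2}$. This proves \eqref{nu1} and $Z\ge e^{h-\varepsilon_1r}$. By \eqref{mass}, $\nu\{d>\rho\sqrt r\}\le e^{-\rho^2r/2}$. Outside this set $|\nabla G|\le(1+\alpha)\sqrt r$, which gives the first bound in \eqref{nu2} for $s=0$. For $s>0$ it follows from Jensen's inequality, because $\nabla\log\nu_s$ is a conditional expectation of $\nabla G$. Likewise, all derivatives of $\nu_s$ are bounded by multiples of $\nu_s$, so (F2) applies to $\nu_s$.

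By \eqref{growth}, the set $\{d\le2\rho\sqrt r\}$ has volume at most $e^{h+\alpha r}$. Since $s\le\rho^2/4$, its complement has $\nu_s$-mass at most $e^{-\rho^2r/2}+\PR(|z|>2\sqrt r)$. The second probability in \eqref{nu2} is thus at most $e^{-\alpha r}+e^{-\rho^2r/2}+e^{-r/2}\le e^{-3cr}$.

\medskip\noindent\emph{Step 2: The diffusion spreads.}
Let $0\le s\le2\zeta$. Let $X$ be the stationary Langevin diffusion for $\nu_s$, with transition density $P_\tau(x,y)$. We claim that
\begin{equation}\label{spread}
\PR\bigl(P_\tau(X_0,X_\tau)>M\nu_s(X_\tau)\bigr)\le e^{-cr}.
\end{equation}
Truncate the drift $b=\nabla\log\nu_s$ smoothly to obtain $\bar b$ with $|\bar b|\le\kappa:=(1+2\alpha)\sqrt r$ and $|b-\bar b|\le(|b|-(1+\alpha)\sqrt r)_+$. Let $\bar X$ have drift $\bar b$ and initial law $\nu_s$. By Girsanov's theorem, Pinsker's inequality and \eqref{nu2}, the laws of $(X_0,X_\tau)$ and $(\bar X_0,\bar X_\tau)$ are within $\sqrt\tau e^{-3cr/2}$ in total variation.

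Let $g_t$ be the density of $\bar X_t$ given $\bar X_0=x$. For $t>0$ it is smooth and positive, and it has Gaussian tails together with its derivatives. In the manner of \citet{gross75}, we differentiate the R\'enyi entropy
\[
S(t)=-\alpha^{-1}\log\int g_t^{1+\alpha}.
\]
Let $\mathrm J$ be the Fisher information of the density $\tilde g=e^{\alpha S}g_t^{1+\alpha}$. The Fokker--Planck equation and integration by parts give
\[
S'=\frac{\mathrm J}{1+\alpha}-\int\bar b\cdot\nabla\tilde g\ \ge\ \frac{\mathrm J}{1+\alpha}-\kappa\sqrt{\mathrm J}.
\]
The inequality $\KL(\tilde g|g_t)\ge0$ says that $\int\tilde g\log g_t\ge-S$. Hence the entropy of $\tilde g$ is at most $S$. With $V=e^{2S/r}/(2\pi e)$, (F1) yields $\mathrm JV\ge r$.

Let $V_*=(1+\alpha)^{-4}(1+2\alpha)^{-2}$. Whenever $V\le V_*$, we have $\sqrt{\mathrm J}\ge(1+\alpha)^2\kappa$, hence $S'\ge\alpha\mathrm J/4$, hence $V'\ge\alpha/2$. As $V>0$ and $\tau=2/\alpha$, it follows that $V(\tau)\ge V_*$. Therefore $S(\tau)\ge h_0-4\alpha r$ for every $x$. By Markov's inequality applied to $g_\tau^\alpha$, the event $g_\tau(\bar X_\tau)>e^{-h_0+5\alpha r}$ has probability at most $e^{-\alpha^2r}$.

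Outside this event and the event $\nu_s(\bar X_\tau)<e^{-h-2\alpha r}$, the law of $(\bar X_0,\bar X_\tau)$ has density at most $e^{T+7\alpha r}$ with respect to $\nu_s\otimes\nu_s$. The set $\{P_\tau(x,y)>M\nu_s(y)\}$ has $\nu_s\otimes\nu_s$-measure at most $1/M$. So the probability in \eqref{spread} is at most
\[
e^{-3cr}+\sqrt\tau e^{-3cr/2}+e^{-\alpha^2r}+e^{-\alpha r}\le e^{-cr}.
\]
We write $P_\tau=P^\flat+P^\sharp$, where $P^\flat(x,y)=P_\tau(x,y)1\{P_\tau(x,y)\le M\nu_s(y)\}$.

\medskip\noindent\emph{Step 3: A coarse net.}
We construct a set $\mathcal M$ of probability measures with $\log|\mathcal M|\le e^{T+10\alpha r}$ such that every $p\in\mathcal G$ is within $W_2$-distance $\sqrt{\beta r}$ of $\mathcal M$.

Take $s=0$ and start the diffusion from $p$. By (F2) and \eqref{nu1}, $W_2(p,pP_\tau)\le\sqrt{\beta r}/3$. Draw $a_1,\dots,a_n$ iid from $p$, where $n=\lceil Me^{\alpha r}\rceil$. By \eqref{nu1} and \eqref{spread}, $pP^\sharp$ has mass at most $e^{-cr/2}$. The variance of $P^\flat(a_1,y)$ is at most $M\nu(y)\,(pP_\tau)(y)$. By the Cauchy--Schwarz inequality,
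\[
\E\Bigl\|\frac1n\sum_jP_\tau(a_j,\cdot)-pP_\tau\Bigr\|_1\le2e^{-cr/2}+(M/n)^{1/2}\to0 .
\]
This is the soft covering argument of \citet{wyner75}. Since the drift is bounded by $C_2\sqrt r$, all these laws have fourth moments $O(r^2)$. By (F4), for some choice of $a_j\in A$ the $W_2$-distance is $o(\sqrt r)$.

It remains to describe $P_\tau(a,\cdot)$ for $|a|\le C\sqrt r$. Consider the Euler scheme with $r^8$ steps of length $t_0=\tau r^{-8}$. By Girsanov's theorem and \eqref{nu1}, the relative entropy of its continuous interpolation with respect to the diffusion is $O(r^6\cdot rt_0)=O(1/r)$. By (F4), the law of its endpoint is within $o(\sqrt r)$ of $P_\tau(a,\cdot)$ in $W_2$.

The endpoint is a function $\Phi$ of $r^9$ independent standard normal variables. The matrices $I+t_0\nabla^2\log\nu$ have eigenvalues in $[0,1+t_0L]$, so $\Phi$ is Lipschitz with constant $\sqrt{2\tau}e^{L\tau}$. Its Jacobian has rank at most $r$. If $\Phi_l$ denotes the Hermite component of degree $l$, then
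\[
\sum_ll\,\E|\Phi_l|^2=\E\|\nabla\Phi\|_{\rm Frob}^2\le2\tau e^{2L\tau}r .
\]
Truncation at the degree $\lceil8\tau e^{2L\tau}/\beta\rceil$, which does not depend on $r$, changes $\Phi$ by at most $\sqrt{\beta r}/2$ in $L^2$. The truncated map lies in a ball of radius $O(\sqrt r)$ in a fixed space of dimension $r^{O(1)}$. This ball has a $1$-net with $\exp(r^{O(1)})$ elements.

Let $\mathcal M$ consist of all equally weighted mixtures of the laws of $n$ elements of this net. Then $\log|\mathcal M|\le nr^{O(1)}\le e^{T+10\alpha r}$. The distance from $p$ to $\mathcal M$ is at most $(\frac13+\frac12)\sqrt{\beta r}+o(\sqrt r)$.

\medskip\noindent\emph{Step 4: From the coarse net to $L^1$.}
Take a finite subset of $\mathcal G$ whose convolutions with $\varphi_\theta$ are more than $\theta$ apart in $L^1$. It suffices to bound its size. A fraction at least $1/|\mathcal M|$ of its elements, say $p^1,\dots,p^K$, are within $\sqrt{\beta r}$ of the same element of $\mathcal M$. Let $\nu$ be the reference density of $p^1$, and write $p^i_s=p^i*\varphi_s$. Since $p^1_s\le e^{\varepsilon_1r}\nu_s$, (F3) gives for $s\ge\zeta$
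\[
\KL(p^i_s|\nu_s)\le\KL(p^i_s|p^1_s)+\varepsilon_1r\le\varepsilon_2r,\qquad\varepsilon_2:=3\beta/\zeta .
\]
Again by (F3), $\int_\zeta^{2\zeta}I(p^i_s|\nu_s)\,ds\le2\varepsilon_2r$. Hence there is an $s\in[\zeta,2\zeta]$ with $I(p^i_s|\nu_s)\le4\varepsilon_2r/\zeta$ for at least half of the indices. We keep only these indices and work in $L^2(\nu_s)$.

The functions $g_i=(p^i_s/\nu_s)^{1/2}$ have norm one and Dirichlet energy at most $\varepsilon_2r/\zeta$. Since $s\le\theta$,
\[
\|g_i-g_j\|\ge\tfrac12\|p^i_s-p^j_s\|_1>\theta/2\qquad(i\ne j).
\]
Splitting the spectrum of the Langevin generator for $\nu_s$ at $cr/(8\tau)$, we obtain
\[
g_i=P_\tau\psi_i+g_i^\perp,\qquad\|\psi_i\|\le e^{cr/8},\qquad\|g_i^\perp\|^2\le\frac{8\tau\varepsilon_2}{c\zeta}.
\]
Let $\Omega=\{x:P^\sharp1(x)\le e^{-cr/2}\}$. By \eqref{spread}, $\nu_s(\Omega^c)\le e^{-cr/2}$. The data processing inequality for relative entropy gives
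\[
\|g_i1_{\Omega^c}\|^2=p^i_s(\Omega^c)\le\frac{\varepsilon_2r+\log2}{cr/2}.
\]
Since $(P^\sharp\psi_i)^2\le P^\sharp1\cdot P_\tau(\psi_i^2)$, we have $\|1_\Omega P^\sharp\psi_i\|\le e^{-cr/8}$.

The squared Hilbert--Schmidt norm of $P^\flat$ is at most $M$. Let $\mathcal V$ be the span of its $n_0=\lceil Me^{cr/2}\rceil$ leading left singular vectors. Then $P^\flat\psi_i$ is within $(M/n_0)^{1/2}\|\psi_i\|\le e^{-cr/8}$ of $\mathcal V$. Altogether, the distance from $g_i$ to the space $1_\Omega\mathcal V$ is at most
\[
\Bigl(\frac{8\tau\varepsilon_2}{c\zeta}\Bigr)^{1/2}+\Bigl(\frac{2\varepsilon_2}{c}\Bigr)^{1/2}+o(1).
\]
We choose $\beta$ so small that this is below $\theta/8$ for large $r$. The projections of the $g_i$ are then $\theta/4$-separated points in a unit ball of dimension at most $n_0$, so there are at most $(1+8/\theta)^{n_0}$ of them. The logarithm of the size of the original set is therefore at most
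\[
\log(2|\mathcal M|)+n_0\log(1+8/\theta)\le e^{T+11\alpha r}=e^{T+\theta r}.
\]
This proves the proposition. \qed

\subsection*{Proof of Theorem~\ref{thm:law}}
For $\pi\in\mathcal P$ and a summary $F$, let $g_{\pi,F}$ be the joint density of $(F(x),v)$. We may take $J=\lfloor e^{\eta r}\rfloor$ for all summaries. Fix $\kappa>0$. We first show that, for large $r$, the set of all $g_{\pi,F}$ contains a $\kappa$-net in $L^1$ with at most $\exp(e^{T+\theta r/2})$ elements.

Put $t=e^{-\theta/4}$. The vector $u/\sqrt t$ satisfies \eqref{A1} and \eqref{A2} with $\Lambda/t$ in place of $\Lambda$. Denote its water-filling quantities by $w_i^t$ and $T^t$. By \eqref{variational}, $T^t\le T+\theta r/8$. Let
\[
\Gamma=\diag\bigl((1+\sqrt\eta)(1-w_i^t)/t\bigr)^{1/2},\qquad Y=\Gamma(u+\sqrt t\,z),
\]
and let $\tilde p$ be the density of $Y$. For a constant $C$ depending only on $B$, we have $\tilde p\le e^{Cr}$ and $\nabla^2\log\tilde p\ge-2CI$. By Lemma~\ref{lem:typical}, with probability $1-o(1)$ the point $Y$ lies in one of the $O(r)$ nonempty compact sets
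\[
A_h=\{y:\ |y|\le C\sqrt r,\ |\nabla\log\tilde p(y)|\le\sqrt r,\ e^{-h}\le\tilde p(y)\le e^{1-h}\},
\]
where $h$ is an integer with $h\le h_0+T+\theta r/4$. Taylor expansion at the nearest point of $A_h$ gives
\[
\tilde p\ge\exp\bigl(-h-\sqrt r\,d_{A_h}-Cd_{A_h}^2\bigr).
\]
Since $\tilde p$ integrates to one, $A_h$ satisfies the second condition in \eqref{growth}.

We apply Proposition~\ref{prop:cover} with $T+\theta r/4$ in place of $T$, and with
\[
\theta'=\min\{\theta/8,\ \kappa/4,\ (1-t)/(1+2B)\}
\]
in place of $\theta$. Split the joint density of $(F(x),Y)$ into $O(Jr)$ pieces, according to the value of $F$ and the first $A_h$ that contains $Y$. Discard the remainder and all pieces of mass below $e^{1-\varepsilon r}$. Because $\log J=o(r)$, the discarded mass is $o(1)$. Every other piece is bounded by $\tilde p1_{A_h}$, so after normalization it belongs to $\mathcal G$.

In distribution, $\Gamma v$ is obtained from $Y$ by adding independent Gaussian noise with covariance $(1-t)\Gamma^2\ge\theta'I$, and $\Gamma$ does not depend on $\pi$. Convolution contracts $L^1$. We may thus approximate each smoothed piece by an element of the net from Proposition~\ref{prop:cover}, and round the masses with total error $\kappa/8$. This gives a cover of radius $\kappa/2$ whose log size is
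\[
O(Jr)\bigl(e^{T+3\theta r/8}+\log(Jr)\bigr)\le e^{T+\theta r/2}.
\]
Moving the centres into the set gives the required net $g_1,\dots,g_K$.

We now use the minimum distance method of \citet{yatracos85}. For each set $S=\{g_a>g_b\}$ and each $F\in\mathcal F$, let $\psi_{S,F}(x)=\PR((F(x),v)\in S\mid x)$. Define
\[
\mathrm{dev}(\pi)=\max_{S,F}\Bigl|\frac1N\sum_j\psi_{S,F}(x_j)-\int\psi_{S,F}\,d\pi\Bigr| .
\]
Hoeffding's maximal inequality gives
\[
\E\,\mathrm{dev}(\pi^p)\le\Bigl(\frac{\log(2K^2|\mathcal F|)}{2N}\Bigr)^{1/2}\to0.
\]
Choose $\hat\pi^p\in\mathcal P$ that minimizes $\mathrm{dev}$ up to $\kappa$. Only finitely many bounded functions are involved, so the choice can be made measurably from a fixed finite subset of $\mathcal P$. Let $\hat\pi^u$ be the exact posterior for the prior $\hat\pi^p$.

Put $g=g_{\pi^p,F}$ and $\hat g=g_{\hat\pi^p,F}$, and let $g_a$, $g_b$ be net points within $\kappa$ of them. With $S=\{g_a>g_b\}$,
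\[
\|g-\hat g\|_1\le2\kappa+2\int_S(g_a-g_b)\le6\kappa+2\int_S(g-\hat g)\le8\kappa+4\,\mathrm{dev}(\pi^p).
\]
The total variation distance between the two conditional laws of $F$ given $v$, averaged over the true law of $v$, is at most $\|g-\hat g\|_1$. Letting $\kappa$ tend to zero sufficiently slowly completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}
Fix an integer $n$. For $a\in\{\pm r^{-1/2}\}^r$, let $F_a(x)$ be $a'u$, clipped to $[-n,n]$ and rounded to the nearest multiple of $1/n$. Apply Theorem~\ref{thm:law} to these $2^r$ summaries, and let $\hat F_a=\int F_a\,d\hat\pi^u$. Then $\E(\hat F_a-\E[F_a\mid v])^2\to0$, uniformly in $a$ and $\pi^p$.

Put $\hat u=r\ave_a(a\hat F_a)$. We have $m=r\ave_a(aa'm)$, and the functions $a\mapsto\sqrt r\,a_i$ are orthonormal. The inequalities of Bessel and Jensen give
\[
\Reg(\hat u,\pi^p)\le\ave_a\E(\hat F_a-a'm(v))^2\le o(1)+2\,\E\ave_a(F_a-a'u)^2 .
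\]
Since $\ave_a(a'u)^4\le3|u|^4/r^2$, the last average is at most $(1+12B^2)/n^2$ when $|u|^2\le2Br$. In general it is at most $n^{-2}+|u|^2/r$, and \eqref{A2} gives $\E[|u|^21_{|u|^2>2Br}]\le2B\eta r$. Now let $n$ tend to infinity sufficiently slowly. \qed

\subsection*{Proof of Theorem~\ref{thm:enkpf}}
Split the coordinates into two blocks, marked by superscripts, of sizes
\[
r_1=\lfloor r\min\{\delta/2,\ 1/2,\ \theta/\log(1+\lambda)\}\rfloor,\qquad r_2=r-r_1 .
\]
Let $x^{(1)}$ have iid components, uniform on $[-\sqrt{3\lambda},\sqrt{3\lambda}]$. Independently, let $x^{(2)}$ be $\N(0,\lambda I)$ conditioned on $|x^{(2)}|^2\le\lambda r_2$, an event of probability at least $1/2$. Each uniform component has density ratio below $e^2$, so $f\le2e^D\varphi_\Lambda$. Before conditioning, the left side of \eqref{A2} is $O(\sqrt r)$, and conditioning at most doubles it. Thus $\pi^p\in\mathcal P$.

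Suppose that updates of the form \eqref{hybrid} have vanishing regret along a subsequence. In the first block, $|\hat u_i-m_i|\ge b|y_i|-2\sqrt{3\lambda}$. For every $b_0>0$, a positive fraction of these coordinates satisfy $b_0|y_i|\ge2\sqrt{3\lambda}+1$, with probability tending to one. Hence $b\to0$ in probability.

In the second block, $\E|x^{(2)}\cdot y^{(2)}-\lambda r_2|=o(r)$. Conditioning on $y$ shows the same for $m^{(2)}\cdot y^{(2)}$. Also $|y^{(2)}|^2=(1+\lambda)r_2+o_\PR(r)$. Since $|\hat u-m|=o_\PR(\sqrt r)$ and $b\to0$, we obtain
\[
\max_jx_j^{(2)}\cdot y^{(2)}\ge\lambda r_2-o_\PR(r).
\]
So for some $j$, the cosine between $x_j^{(2)}$ and $y^{(2)}$ is at least $(\lambda/(1+\lambda))^{1/2}-o_\PR(1)$. The direction of $x_j^{(2)}$ is uniform and independent of $y$. Such a cosine exceeds $s>0$ with probability at most $(1-s^2)^{(r_2-1)/2}$. Since $\log N\le\frac{r_2}2\log(1+\lambda)-\theta r/2$, a union bound gives a contradiction. \qed

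\subsection*{Proof of Theorem~\ref{thm:explicit}}
Let $A_\psi(v)$ be the integral of $\psi(x)$ times \eqref{mehler} with respect to $\pi^p$, and let $\hat A_\psi=N^{-1}\sum_j\omega_j\psi(x_j)$. Then $\E[\psi\mid v]=A_\psi/A_1$, and $v$ has density $A_1\varphi_{I+\Lambda}$. The numbers $\E[\psi(x)\mathrm{He}_a(\xi)]$ are the Hermite coefficients of $\E[\psi\mid u]f/\varphi_\Lambda$, so their squares sum to at most $e^D$. Moreover $\E\,\mathrm{He}_a(\xi)^2\le e^D$. Adding squared bias and variance,
\[
\E\int(\hat A_\psi-A_\psi)^2\varphi_{I+\Lambda}\le e^D\Bigl(\max_ik_i^{\,n+1}+\frac1N\binom{r+n}n\Bigr).
\]
The same bound holds for $\psi=1$. Comparing $\hat\psi$ with the competitor $A_\psi/A_1\in[0,1]$ in its definition gives
\[
|\hat\psi A_1-A_\psi|\le2|\hat A_\psi-A_\psi|+2|\hat A_1-A_1|.
\]
Integrate against $\varphi_{I+\Lambda}$ and apply the Cauchy--Schwarz inequality. \qed

\end{document}
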